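\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,booktabs,microtype}
\usepackage{natbib}
\usepackage{enumitem}
\setlist{nosep,leftmargin=*}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\KL}{\operatorname{D}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Aff}{\operatorname{Aff}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\mix}{\mathrm{mix}}

\title{A Short Proof That Random Schedules Can Beat\\ Deterministic Adaptivity in Parallel Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A parallel sampler draws a batch of coordinates in each round, independently given the earlier rounds. Li, Jin and Wei found full-support targets on $9r$ bits for which every deterministic three-round sampler has forward Kullback--Leibler divergence at least $\gamma r-\log4$, where $\gamma\approx0.0966$. A random choice among four fixed schedules, run with exact conditional marginals, has divergence at most $18r\beta^r$, where $\beta\approx0.966$. We give a short, self-contained proof of this separation by changing the target. The bounds improve to $0.174r-\log4$ and $2^{1-r}$, and two schedules suffice. The lower bound is a two-case argument about one row of three bits. The upper bound comes from a pointwise inequality, and a small perturbation supplies full support. The construction extends, still with two schedules, to every round budget $T\ge2$. With modified targets we also recover the other claims of their formal theorem: tightness of the lower bound, a total-variation bound, and a gap at nine coordinates, which can now be checked by hand.
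\end{abstract}

\section{Introduction}
A masked diffusion model saves time by filling in many coordinates at once. The coordinates of one batch are drawn independently given those already fixed, so any dependence left among them is lost \citep{chen,lavenant}. The size of the loss depends on the \emph{schedule}, which divides the coordinates into batches.

A sampler may adapt its batches to the values it has seen, or it may pick a schedule at random before it starts. \citet[Remark~2]{wen} asked whether lower bounds for deterministic adaptive rules extend to randomized ones. \citet{ljw} showed that they need not. Their targets on $9r$ bits force divergence $\gamma r-\log4$ on deterministic three-round samplers, while a mixture of four fixed schedules achieves $18r\beta^r$; here $\gamma\approx0.0966$ and $\beta\approx0.966$. The proof combines an information-theoretic identity, the geometry of the affine plane $\mathbb F_3^2$ and an estimate for the posterior of a hidden label. We prove the same statement, with better constants, without these three ingredients.

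\begin{theorem}[Main result]\label{thm:main}
Let $\kappa=\frac13\log\frac{27}{16}\approx0.1744$. For each $r\ge1$, some full-support law $p_r$ on $\{0,1\}^{9r}$ satisfies both of the following.
\begin{enumerate}
\item If $q$ is the output law of a deterministic sampler with at most three rounds, then $\KL(p_r\|q)\ge\kappa r-\log4$. Value-dependent batches and arbitrary product kernels are allowed.
\item A uniform mixture $q_\mix$ of two fixed three-round schedules, run with the exact conditional marginals of $p_r$, has $\KL(p_r\|q_\mix)\le2^{1-r}$. So does a uniform mixture of four distinct schedules of this kind.
\end{enumerate}
\end{theorem}

Since $\kappa>\gamma$ and $2^{1-r}\le18r\beta^r$, this implies the main result of \citet[Theorem~1]{ljw} for every $r$. Theorem~\ref{thm:three} specifies the target, and Sections~\ref{sec:model} and~\ref{sec:three} contain the whole proof.

\paragraph{The mechanism: two flags and an array.}
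A separating mixture has two jobs. Each schedule must steer the sampler into its own part of the mixture, and no single first batch may suit all the parts. In the affine-plane target the same correlations do both jobs. We give the jobs to different coordinates.

The steering is done by two strings, called flags, exactly one of which is constant. A flag whose bits are all drawn in the first round almost never comes out constant. A schedule therefore selects a half of the mixture by choosing which flag to draw first, and no uncertainty about that half remains to be estimated.

The conflict is located in an array with three columns. In one half of the mixture the rows are independent and each contains a single one. Such a row needs all three rounds, so the first batch should touch it. In the other half the whole array repeats one random bit, and every entry drawn in the first round has to guess that bit separately. A deterministic sampler pays for each row either way.

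\paragraph{Further results.}
\begin{itemize}
\item \emph{Two schedules at every depth.} For each $T\ge2$, a version of the target has linear deterministic error and exponentially small error under a mixture of two schedules (Theorem~\ref{thm:depth}). The general construction of \citet{ljw} uses $\frac12\binom{2T}{T}$ schedules. Two is the least possible number.
\item \emph{Nine coordinates.} For one full-support law on nine bits and three rounds, a hand calculation gives mixture error below $0.065$ and deterministic error above $0.084$ (Proposition~\ref{prop:nine}).
\item \emph{Tightness and total variation.} A modified family of targets satisfies, simultaneously and with the original constants, every inequality in the formal statement of \citet[Theorem~3]{ljw} (Theorem~\ref{thm:all}).
\end{itemize}
All of these statements concern our own targets. We make no claim about the affine-plane distribution itself.

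\paragraph{Related work.}
The separation and the plan of its proof are due to \citet{ljw}: mix laws with equal one-coordinate marginals, give each its own schedule, and charge a deterministic sampler for its first batch, noting that an untouched triple has only two rounds left. We also borrow two of their devices and prove the forms we need. These are passing to components at the price of the label entropy (their Lemma~2) and fixing all values outside one block (their Appendix~F). The flags, the constant array and the resulting pointwise upper bound are what we add. They report that a first version of their paper placed the label among the output coordinates; we have not compared our construction with that version. Here each single coordinate is independent of which half of the mixture is used.

The comparison between a mixture of schedules and its average member appears in \citet{chen}, and \citet{wen} express the error of a deterministic rule through conditional total correlation. \citet{wu} separates the two classes by the number of rounds needed at fixed accuracy. Section~\ref{sec:nine} uses the observation from that paper that relabelling coordinates evens out the probabilities of strings of fixed weight. \citet{ljww} compare the two classes to leading order near a product law.

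\paragraph{Organization.}
Section~\ref{sec:model} fixes the model, and Section~\ref{sec:three} proves Theorem~\ref{thm:main}. Section~\ref{sec:depth} treats other round budgets and Section~\ref{sec:nine} the nine-bit example. Tightness and total variation are in the appendix.

\section{Sampling model}\label{sec:model}
Targets are laws on $\{0,1\}^d$, and $\KL(p\|q)=\sum_xp(x)\log(p(x)/q(x))$ with natural logarithms.

\paragraph{Deterministic adaptive samplers.}
A history $h$ records the coordinates revealed so far and their values. A \emph{policy} assigns to each incomplete history a nonempty batch of unrevealed coordinates. Each coordinate $j$ of the batch is then drawn, independently and irrevocably, from a kernel $K_{j,h}$, which may be any law on $\{0,1\}$. The sampler has at most $T$ rounds if it finishes within $T$ batches whatever values occur. We write $E_\ad(p,T)$ for the infimum of $\KL(p\|q)$ over the output laws $q$ of all such policies and kernels. The \emph{exact} kernels are $K_{j,h}=p(X_j\mid h)$, defined arbitrarily when $p(h)=0$.

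\paragraph{Randomized fixed samplers.}
A fixed schedule is a policy that ignores the values. Given a list of fixed schedules, $q_\mix$ denotes the average of their output laws under exact kernels.

\paragraph{Restricting a sampler to a block.}
A string $x$ determines the run that would output it. Let $k_j(x)$ be the probability that the kernel of coordinate $j$ on that run gives to $x_j$. For a set $S$ of coordinates put $q_S(x)=\prod_{j\in S}k_j(x)$. For any partition of the coordinates into blocks $S$,
\begin{equation}\label{eq:factor}
q(x)=\prod_jk_j(x)=\prod_Sq_S(x).
\end{equation}

\begin{lemma}[Clamping]\label{lem:clamp}
Take a deterministic sampler with at most $T$ rounds, and fix the values of $x$ outside $S$. Then $x_S\mapsto q_S(x)$ is the output law of a deterministic sampler on $S$ with at most $T$ rounds. If the first batch misses $S$, it has at most $T-1$ rounds.
\end{lemma}
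\begin{proof}
Run the sampler, but whenever it would draw a coordinate outside $S$, write in the fixed value. Skip the rounds that draw nothing in $S$.
\end{proof}

\section{The three-round separation}\label{sec:three}
\paragraph{The construction.}
Split the $9r$ coordinates into a flag $U$ of length $r+1$, a flag $V$ of length $2r+2$, and an array $Y$ with $n=2r-1$ rows and three columns. (The second flag is longer only to make the total $9r$.) Let $R$ be the uniform law on $\{100,010,001\}$. The table defines three laws. Under each, the two flags and the $n$ rows are independent, and each flag is uniform over the strings of the stated kind.
\begin{center}
\begin{tabular}{@{}ccccc@{}}
\toprule
component & weight $\nu_w$ & $U$ & $V$ & each row of $Y$\\
\midrule
$P_*$ & $1/2$ & nonconstant & constant & drawn from $R$\\
$P_0$ & $1/3$ & constant & nonconstant & $000$\\
$P_1$ & $1/6$ & constant & nonconstant & $111$\\
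\bottomrule
\end{tabular}
\end{center}
Put
\[
p=\sum_w\nu_wP_w=\tfrac12P_*+\tfrac12P_\circ,\qquad P_\circ=\tfrac23P_0+\tfrac13P_1 .
\]
Under both halves $P_*$ and $P_\circ$, every flag bit is fair and every array entry is $\Ber(1/3)$. Each half has its own schedule.
\begin{center}
\begin{tabular}{@{}clll@{}}
\toprule
schedule & round 1 & round 2 & round 3\\
\midrule
$s_*$ & $U$, $V_1$, column 1 & column 2 & column 3, rest of $V$\\
$s_\circ$ & $V$, $U_1$, $Y_{11}$ & rest of $U$ & rest of $Y$\\
\bottomrule
\end{tabular}
\end{center}
For a list of four, add the schedules that use $V_2$ and $U_2$ in place of $V_1$ and $U_1$. Finally, for any law $\mu$ on $\{0,1\}^d$ write $\mu^\epsilon(x)=(1-\epsilon)\mu(x)+\epsilon2^{-d}$.

\begin{theorem}[Three-round separation]\label{thm:three}
Let $r\ge1$. For all sufficiently small $\epsilon>0$, depending on $r$, the full-support law $p_r=p^\epsilon$ satisfies
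\[
E_\ad(p_r,3)>\kappa r-\log4,\qquad \KL(p_r\|q_\mix)<2^{1-r}.
\]
Here $q_\mix$ uses the exact kernels of $p_r$ and either list of schedules.
\end{theorem}

\paragraph{Proof outline.}
Sections~\ref{sec:lower} and~\ref{sec:upper} prove the two strict inequalities for $p$ itself. Section~\ref{sec:support} shows that both errors depend continuously on the target.

\subsection{Every row is costly for a deterministic sampler}\label{sec:lower}
We use the inequalities $t(1-t)\le\frac14$ and $t(1-t)^2\le\frac4{27}$ for $t\in[0,1]$.

\begin{lemma}[A row needs three rounds]\label{lem:row}
The output law $q$ of a deterministic sampler on three bits with at most two rounds has $\KL(R\|q)\ge\kappa$.
\end{lemma}
\begin{proof}
We have $\KL(R\|q)=-\frac13\log(27\,\Pi)$ with $\Pi=q(100)q(010)q(001)$, so we must show $\Pi\le(4/27)^2$. A bit drawn from $\Ber(t)$ in the first round contributes the factor $t(1-t)^2\le4/27$ to $\Pi$. If there are at least two such bits, we are done. If there is only one, the two strings in which it is $0$ use the same second-round kernels and differ in both other bits. Each of those bits then contributes at most $1/4$, and $1/16<4/27$.
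\end{proof}

Now fix a deterministic sampler on all $9r$ bits with at most three rounds. The blocks are the two flags and the $n$ rows. Define the loss of a block $S$ under component $w$ by
\[
L_w(S)=\E_{X\sim P_w}\log\frac{P_w(X_S)}{q_S(X)},
\]
where the numerator is a marginal probability. The blocks are independent under $P_w$, so \eqref{eq:factor} gives $\KL(P_w\|q)=\sum_SL_w(S)$. Conditioning on the values outside $S$ does not change the law of $X_S$. Thus $L_w(S)$ is an average of divergences between that law and the clamped samplers of Lemma~\ref{lem:clamp}. In particular $L_w(S)\ge0$.

Every row $S$ satisfies $\sum_w\nu_wL_w(S)\ge\kappa/2$, for one of two reasons.
\begin{itemize}
\item \emph{The first batch misses $S$.} The clamped samplers have at most two rounds, so $L_*(S)\ge\kappa$ by Lemma~\ref{lem:row}.
\item \emph{The first batch draws an entry of $S$, say from $\Ber(t)$.} Then $q_S(X)\le1-t$ under $P_0$ and $q_S(X)\le t$ under $P_1$, while the numerator is $1$ in both cases. Hence
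\[
\tfrac13L_0(S)+\tfrac16L_1(S)\ge-\tfrac16\log\bigl(t(1-t)^2\bigr)\ge\tfrac16\log\tfrac{27}4>\tfrac\kappa2 .
\]
\end{itemize}
Sum over the rows. Since $p\ge\nu_wP_w$ pointwise and the entropy of $\nu$ is at most $\log3$,
\begin{equation}\label{eq:lower}
\KL(p\|q)=\sum_w\nu_w\E_{P_w}\log\frac pq
\ \ge\ \sum_w\nu_w\bigl(\KL(P_w\|q)+\log\nu_w\bigr)
\ \ge\ \frac{n\kappa}2-\log3 .
\end{equation}
As $n=2r-1$ and $\kappa/2<\log\frac43$, we obtain $E_\ad(p,3)>\kappa r-\log4$.

\subsection{Each schedule selects its own half of the target}\label{sec:upper}
Let $q_*$ and $q_\circ$ be the output laws of the two schedules under the exact kernels of $p$. The first round of $s_*$ draws $U$ and $V_1$ as fair bits and column 1 as $\Ber(1/3)$ bits, all independently. With probability $1-2^{-r}$ the flag $U$ is nonconstant, and conditionally on this event the first batch has exactly its law under $P_*$.

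A nonconstant $U$ is impossible under $P_\circ$, so from then on the conditionals of $p$ are those of $P_*$. Each later batch consists of one entry from each of the independent rows, possibly with bits of $V$ that are already determined. These batches are therefore drawn without error, and $q_*\ge(1-2^{-r})P_*$ pointwise.

In the same way, $s_\circ$ draws a nonconstant $V$ with probability at least $1-2^{-r}$. Given this event its first batch has its law under $P_\circ$ and determines all the other coordinates. So $q_\circ\ge(1-2^{-r})P_\circ$. The two added schedules obey the same bounds. For either list, averaging gives $q_\mix\ge(1-2^{-r})p$, and hence
\begin{equation}\label{eq:upper}
\KL(p\|q_\mix)\le-\log(1-2^{-r})<2^{1-r}.
\end{equation}

\subsection{A small perturbation gives full support}\label{sec:support}
\begin{lemma}[Continuity]\label{lem:cont}
Fix a policy, or a finite mixture of policies, and let $q[\mu]$ be its output law under the exact kernels of $\mu$. Then $\KL(\mu\|q[\mu])$ is continuous on the set of all laws $\mu$ on $\{0,1\}^d$. So is $E_\ad(\mu,T)$.
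\end{lemma}
\begin{proof}
Fix $x$. Where $\mu(x)>0$, each factor $k_j(x)=\mu(x_j\mid h)$ is continuous in $\mu$ and lies in $[\mu(x),1]$, so $\mu(x)^d\le q[\mu](x)\le1$. The term of $x$ in the divergence is thus continuous there, with absolute value at most $d\,\mu(x)\log(1/\mu(x))$. This bound tends to zero with $\mu(x)$, which proves the first claim.

For a fixed policy, $-\E_\mu\log q$ is a sum over its histories $h$ and the coordinates $j$ drawn at $h$. The summand is $\mu(h)$ times the cross-entropy of $K_{j,h}$ under $\mu(X_j\mid h)$, and the exact kernel minimizes it. Hence $E_\ad(\mu,T)$ is the minimum of $\KL(\mu\|q[\mu])$ over finitely many policies.
\end{proof}
The two strict inequalities for $p$ therefore hold for $p^\epsilon$ when $\epsilon$ is small. This proves Theorems~\ref{thm:three} and~\ref{thm:main}.\qed

\section{Two schedules for every number of rounds}\label{sec:depth}
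For other budgets we lengthen the rows. Let $R_T$ be uniform on the $T$ unit vectors of $\{0,1\}^T$, and put
\[
f(m)=\max_{0\le t\le1}t(1-t)^{m-1}=\frac{(m-1)^{m-1}}{m^m},\qquad
\kappa_T=\frac1T\min_{1\le j<T}\log\frac{f(j)}{f(j+1)},
\]
with $f(1)=1$. The sequence $mf(m)=(1-1/m)^{m-1}$ decreases, so $\kappa_T\ge\frac1T\log\frac T{T-1}>T^{-2}$.

\begin{lemma}[A row of length $T$ needs $T$ rounds]\label{lem:rowT}
For $T\ge2$, the output law $q$ of a deterministic sampler on $T$ bits with at most $T-1$ rounds has $\KL(R_T\|q)\ge\kappa_T$.
\end{lemma}
\begin{proof}
Follow the run on which every value is $0$, and number the coordinates from the last drawn to the first, breaking ties arbitrarily. Suppose that coordinate $j$ is drawn from $\Ber(t_j)$ in a round that starts with $m_j$ unrevealed coordinates. Then $m_j\ge j$. Two coordinates share a round, so $m_i\ge i+1$ for some $i<T$.

The unit vectors $e_1,\dots,e_{m_j}$ agree with this run before the round of $j$, and exactly one of them has a $1$ at $j$. As $f$ decreases and $\prod_{j\le T}f(j)=T^{-T}$,
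\[
\Pi:=\prod_jq(e_j)\le\prod_jt_j(1-t_j)^{m_j-1}\le\prod_jf(m_j)\le T^{-T}\,\frac{f(i+1)}{f(i)} .
\]
The claim follows from $\KL(R_T\|q)=-\frac1T\log(T^T\Pi)$.
\end{proof}

\begin{theorem}[Every depth]\label{thm:depth}
Let $T\ge2$, $n\ge1$ and $k\ge2$. There are a full-support law $\mu$ on $nT+2k$ bits and two fixed $T$-round schedules with
\[
E_\ad(\mu,T)>\frac n{2T^2}-\log3,\qquad\KL(\mu\|q_\mix)<2^{2-k}.
\]
\end{theorem}
\begin{proof}
Repeat the construction with two flags of length $k$, with $n$ rows of length $T$, with $R_T$ in place of $R$, and with weights $\frac12,\frac{T-1}{2T},\frac1{2T}$. Array entries are now $\Ber(1/T)$ under both halves.

In Section~\ref{sec:lower}, a row missed by the first batch has weighted loss at least $\kappa_T/2$ by Lemma~\ref{lem:rowT}. Any other row has weighted loss at least $-\frac1{2T}\log f(T)\ge\frac1{2T}\log4\ge\kappa_T/2$. So \eqref{eq:lower} holds with $\kappa_T$ in place of $\kappa$.

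The first batches of the schedules are as before. Schedule $s_*$ draws column $i$ in round $i$ and the rest of $V$ in round $T$. Schedule $s_\circ$ splits its remaining coordinates into any $T-1$ nonempty batches. Section~\ref{sec:upper} bounds the mixture error by $-\log(1-2^{1-k})<2^{2-k}$, and Lemma~\ref{lem:cont} gives full support.
\end{proof}

\section{A certificate by hand at nine coordinates}\label{sec:nine}
The lower bound of Theorem~\ref{thm:main} is negative at $r=1$. A different target separates the two classes at that size.

\begin{proposition}\label{prop:nine}
There are a full-support law $\mu$ on $\{0,1\}^9$ and a list of two, or of four, fixed three-round schedules with $\KL(\mu\|q_\mix)<0.065$ and $E_\ad(\mu,3)>0.084$.
\end{proposition}
\begin{proof}
Start with $R_4$ followed by five zeros. Clamp the five zeros and drop their kernel factors, which are at most $1$. By Lemmas~\ref{lem:clamp} and~\ref{lem:rowT}, the deterministic error is at least $\kappa_4=\frac12\log\frac{32}{27}=0.0849\ldots$.

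Put the five zeros in the last batch of each schedule. On the first four coordinates, $(\{1,2\},\{3\},\{4\})$ gives probability $\frac14\cdot\frac34=\frac3{16}$ to each of $e_1,e_2$ and $(\frac34)^2\cdot\frac12=\frac9{32}$ to each of $e_3,e_4$. The schedule $(\{3,4\},\{1\},\{2\})$ exchanges these values. Their mixture gives $\frac{15}{64}$ to each unit vector, so its error is $\log\frac{16}{15}=0.0645\ldots$. Swapping the two singletons in each schedule produces two more schedules with the same values. Now apply Lemma~\ref{lem:cont}.
\end{proof}

\section{Discussion}
The randomized sampler gains from a large error made on purpose. A flag is constant half of the time under the target, and almost never when it is drawn in one round. The two schedules make this error in opposite directions, so it nearly cancels in their average. In return, each schedule knows before its first draw which kind of array it will have to produce. A deterministic sampler must commit to one first batch for both kinds.

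The short proof has a price. Our targets are close to laws with hard constraints, and the admissible perturbation depends on $r$. The conditionals of the affine-plane target stay away from $0$ and $1$, and \citet{ljw} prove robustness bounds for it with explicit thresholds. We do not prove analogues of those bounds.

Taking $k=nT$ in Theorem~\ref{thm:depth} gives, in dimension $d=3nT$, deterministic error above $d/(6T^3)-\log3$ and mixture error below $2^{2-d/3}$. The separation thus persists for $T=o(d^{1/3})$. We leave open how fast $T$ can grow, and whether a mixture can have error exactly zero while the deterministic error is linear.

\section*{AI Statement}
This paper, including its proofs, was written by Claude (Anthropic). No proof relies on a computer calculation.

\begingroup\small\raggedright
\endgroup

\appendix
\section{The remaining three-round bounds}\label{app:all}
Besides the separation, Theorem~3 of \citet{ljw} asserts that the lower bound is tight for their target, that it has a total-variation counterpart, and that the two errors at $r=1$ lie below $0.0702\ldots$ and above $0.0781\ldots$. This appendix gives one family with all of these properties. It is not needed for Theorem~\ref{thm:main}.

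Let $\gamma=0.09661\ldots$, $\beta=0.96592\ldots$ and $\sigma=0.98768\ldots$ be their constants; only these digits are used. Write $\TV(p,q)=\sum_x(p(x)-q(x))_+$ and $\Aff(p,q)=\sum_x\sqrt{p(x)q(x)}$, and put
\[
g_r=\gamma r-\log4,\qquad \delta_r=3\bigl[7r(1+\log2)+1\bigr]\beta^{2\lfloor r/4\rfloor}.
\]

\begin{theorem}[All bounds for one family]\label{thm:all}
For every $r\ge1$ there are a full-support law $\mu_r$ on $\{0,1\}^{9r}$ and a list of two, or of four, fixed three-round schedules such that
\[
g_r\le E_\ad(\mu_r,3)\le g_r+\delta_r,\qquad
\KL(\mu_r\|q_\mix)<2^{1-r},\qquad
\TV(\mu_r,q)\ge\tfrac14-\tfrac12\sigma^{3r/4},
\]
where $q$ is the output law of any deterministic sampler with at most three rounds. Moreover, $E_\ad(\mu_r,3)=g_r$ for $r\ge150$, and $\mu_1$ satisfies the bounds of Proposition~\ref{prop:nine}.
\end{theorem}

For $r=1$ take the law of Proposition~\ref{prop:nine}. Both lower bounds in the display are then negative, and fair kernels give $E_\ad(\mu_1,3)\le9\log2<g_1+\delta_1$.

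Let $r\ge2$. We weaken our target continuously until its deterministic error has the required value. For $\tau\in[0,1]$, define a law $\pi_\tau$ by making two changes to $p$.
\begin{itemize}
\item Shorten $V$ to $2r$ bits, and use the two freed bits as a new independent block $G$. It is uniform on $\{00,11\}$ under $P_*$ and on $\{01,10\}$ under $P_0$ and $P_1$.
\item Under $P_*$, keep the law $R$ on the first $r$ rows. Give each of the other $r-1$ rows the law $(1-\tau)R+\tau\Ber(1/3)^{\otimes3}$.
\end{itemize}
Let every schedule draw $G_1$ in round 1 and $G_2$ in round 3. The bit $G_1$ is fair under both halves, and within a half it determines $G_2$. Array entries are still $\Ber(1/3)$, and $V$ still has at least $r+1$ bits. So \eqref{eq:upper} holds for every $\pi_\tau$. Section~\ref{sec:lower}, with $G$ as one more block, gives $E_\ad(\pi_0,3)>\kappa r-\log4>g_r$.

\subsection{Total variation}
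As in \citet[Appendix~A.1]{ljw}, we bound the affinity of the output with one component. Let $A_i(P)$ be the largest affinity between $P$ and the output of a deterministic sampler with at most $i$ rounds. Set $A_0(P)=1$ if $P$ has no coordinates and $A_0(P)=0$ otherwise. Splitting off the first round gives
\[
A_i(P)=\max_{B,K}\Phi_i(P;B,K),\qquad
\Phi_i(P;B,K)=\sum_y\sqrt{P(X_B=y)K(y)}\;A_{i-1}\bigl(P(\cdot\mid X_B=y)\bigr).
\]
Here $B$ is a possibly empty batch, $K$ is a product law on $B$, and the conditional law is on the remaining coordinates. If $P$ is a product over blocks, so are its conditional laws, and $(B,K)$ can be chosen separately in each block. By induction on $i$, both $\Phi_i$ and $A_i$ then factor over the blocks.

We claim that $A_2(R)\le\rho:=(1+\sqrt5)/(2\sqrt3)=0.934\ldots$. Marginalizing cannot decrease affinity. If the first round draws two or more bits, the affinity is therefore at most that of a pair of bits of $R$ with a product law. This is at most the operator norm of $3^{-1/2}\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$, which is $\rho$. Suppose instead that the first round draws one bit, from $\Ber(t)$. Given the value $0$, the other two bits are uniform on $\{01,10\}$, whose affinity with a product law is at most $1/\sqrt2$. The total is at most $\sqrt{t/3}+\sqrt{(1-t)/3}\le\sqrt{2/3}<\rho$.

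Now fix a sampler with at most three rounds and first round $(B,K)$. For $w\in\{*,0\}$,
\[
\Aff(P_w,q)\le\Phi_3(P_w;B,K)=\prod_S\phi_w(S).
\]
The factor $\phi_w(S)$ is at most the affinity of $P_w$ and $K$ on $B\cap S$, and so at most $1$. Let $S$ be one of the first $r$ rows. If $B$ misses $S$, then $\phi_*(S)=A_2(R)\le\rho$. If $B$ contains an entry of $S$ drawn from $\Ber(t)$, consider the unit vectors $u=(\sqrt{1-t},\sqrt t)$, $a=(\sqrt{2/3},\sqrt{1/3})$ and $b=(1,0)$. Then
\[
\phi_*(S)\phi_0(S)\le\langle a,u\rangle\langle b,u\rangle\le\tfrac14\|a+b\|^2=\tfrac12\bigl(1+\sqrt{2/3}\bigr)<\rho .
\]
Hence $\Aff(P_*,q)\Aff(P_0,q)\le\rho^r$, and some $P\in\{P_*,P_0\}$ has $\Aff(P,q)\le\rho^{r/2}$. Since $\pi_\tau\ge P/4$,
\begin{equation}\label{eq:tv}
\TV(\pi_\tau,q)\ge\tfrac14-\sum_x\min\bigl\{\tfrac14P(x),q(x)\bigr\}\ge\tfrac14-\tfrac12\rho^{r/2}.
\end{equation}
The right side exceeds $\frac14-\frac12\sigma^{3r/4}$, because $\sqrt\rho<0.97<\sigma<1$.

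\subsection{Tuning the deterministic optimum}
For the target $\pi_1$, use exact kernels and draw only $G$ in round 1. This costs nothing, since $G$ is uniform on $\{0,1\}^2$, and it identifies the half of the mixture. In the half $P_\circ$, draw $V,U_1,Y_{11}$ in round 2. In the half $P_*$, draw $U,V_1$ and columns 1 and 2. Finish in round 3.

In either half the flag costs at most $-\log(1-2^{-r})$. The only other cost comes from the first $r$ rows under $P_*$. In each of them the three unit vectors receive probabilities $\frac29,\frac29,\frac49$, at cost exactly $\kappa$. Thus
\[
E_\ad(\pi_1,3)<\frac{r\kappa}2+2^{1-r}<g_r+\log4+2^{1-r}-0.0093\,r .
\]
For $r\ge150$ the right side is below $g_r$. For $2\le r<150$ it is below $g_r+2$, while $\delta_r>70\beta^{74}>2$.

The functions in Lemma~\ref{lem:cont} are uniformly continuous, since the set of laws is compact. Passing from $\pi_\tau$ to $\pi_\tau^\epsilon$ changes each total-variation distance by at most $\epsilon$. By \eqref{eq:upper} and \eqref{eq:tv}, we can therefore fix one $\epsilon>0$ such that every $\pi_\tau^\epsilon$ satisfies the mixture and total-variation bounds of the theorem. Shrinking $\epsilon$ if necessary, the continuous function $e(\tau)=E_\ad(\pi_\tau^\epsilon,3)$ also satisfies
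\[
e(0)>g_r,\qquad e(1)<g_r+\delta_r,\qquad\text{and}\quad e(1)<g_r\ \text{ if }r\ge150 .
\]
If $e(1)\ge g_r$, take $\mu_r=\pi_1^\epsilon$. Otherwise the intermediate value theorem gives a $\tau$ with $e(\tau)=g_r$, and we take $\mu_r=\pi_\tau^\epsilon$. This proves Theorem~\ref{thm:all}.\qed

\end{document}
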